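# Minimax Rates for Large Margin Hierarchical Classification on Every Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-down hierarchical classifier compares only siblings in a tree of $k$ classes, and its geometric margin is the smallest separation between siblings. Existing theory credits the hierarchy with lowering the dependence of the error on $k$ from quadratic to linear. This article determines how large the reduction can be when the inputs lie in the unit ball of an infinite-dimensional Hilbert space and the Bayes rule has geometric margin $\gamma\le 2$. We define a capacity $V$ by an explicit recursion on the tree. For separable data, the minimax error from $n$ observations is $\min(1,V/n)$ up to universal constants, for every tree and margin. It is attained by a variant of the hierarchical support vector machine that needs no tuning. Under label noise, the rate is determined up to a factor $\log n$. At a fixed margin $\gamma\le1$, the capacity has order $k$ for flat trees and caterpillars, but order $(\log k)^{\lfloor 1/\gamma^2\rfloor}$ for complete binary trees. No hierarchy has a smaller order.

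**Keywords:** geometric margin, Horton–Strahler number, lower bounds, multi-class classification, support vector machines

## 1. Introduction

Taxonomies of genes and documents often have more terminal classes than a training sample can cover. One hopes that the arrangement of the classes in a tree makes up for the shortage of data. Wang, Shen and Pan (2011) pursued this idea by defining functional and geometric margins with respect to a tree $\mathcal H$. They bounded the entropy of the resulting loss class through $c(\mathcal H)$, the number of pairs of siblings. In a two-dimensional example with $k$ leaves, they obtained the rate $k\log n/n$ for hierarchical ψ-learning on a complete binary tree, against $k^2\log n/n$ for flat ψ-learning.

Both rates are upper bounds. Moreover, $c(\mathcal H)\ge k-1$, with equality for every binary tree. That analysis therefore cannot distinguish between binary trees, and it gives no guarantee when $k$ exceeds $n$.

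Three other lines of work bear on the role of the tree. The first counts parameters. Daniely, Sabato and Shalev-Shwartz (2012) showed that flat linear classifiers and linear classifiers on any binary tree have Natarajan dimension of order $qk$ in $\mathbb R^q$, up to logarithms. Any large effect of the shape must thus come from the margin.

The second gives dimension-free margin bounds by summing over decision nodes; see Bennett et al. (2000), Platt et al. (2000), Anthony (2004) and Babbar et al. (2013). Data-dependent refinements discount rarely visited leaves (Golea et al., 1998; Mansour and McAllester, 2000), and Maximov and Reshetova (2015) gave lower bounds on the Rademacher complexity of flat margin classes. These results do not identify the minimax error for a given hierarchy.

The third is combinatorial. A binary tree of depth $p$ and rank, or Horton–Strahler number, $r$ has $O(p^r)$ leaves (Ehrenfeucht and Haussler, 1989). Bhaskar (2017) used this count to bound the number of reachable leaves of a decision tree, and reported that the optimal exponent is always an integer. At margin $\gamma$, the rank argument gives the exponent $\lfloor4/\gamma^2\rfloor$ at best, whereas we show that the true exponent is $\lfloor 1/\gamma^2\rfloor$. Our main tool is a real-valued refinement of rank. A different refinement appears in the work of Cornelissen, Mande and Patro (2022) on quantum query complexity.

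This article finds the minimax error for every tree under the geometric margin of Wang, Shen and Pan, with inputs in the unit ball of an infinite-dimensional Hilbert space. For separable data it is $\min(1,V/n)$, up to constants that depend on neither the tree nor the margin. The upper and lower bounds use exactly the same margin. This matters, because changing $\gamma$ by a constant factor can change $V$ by a power of $k$.

| Hierarchy with $k$ leaves | $c(\mathcal H)$ | Order of $V$ |
|---|---|---|
| Flat | $k(k-1)/2$ | $k$ |
| Caterpillar | $k-1$ | $k$ |
| Complete, of fixed depth $p\ge 2/\gamma^2$ | order $k^{1+1/p}$ | $k^{\lfloor2/\gamma^2\rfloor/p}$ |
| Complete binary | $k-1$ | $(\log k)^{\lfloor1/\gamma^2\rfloor}$ |

Table 1: Capacity at a fixed margin $\gamma\le1$. A caterpillar is a binary tree in which every non-leaf node has a leaf child.

As Table 1 shows, the number of comparisons does not govern the rate. The mechanism is geometric. Each split uses up part of the squared radius of the data, and the shape of the tree decides how much. This limits both the number of classes that can be predicted with a margin and the room left inside each class.

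Section 2 sets up the problem. Section 3 defines the capacity and the classifiers. Section 4 gives the rates and evaluates them for particular trees, and Section 5 discusses their scope. All proofs are in the appendices.

## 2. Hierarchical Classification with a Prescribed Margin

Let $\mathcal H$ be a rooted tree with leaf set $\mathcal L$, where $|\mathcal L|=k\ge2$ and every non-leaf node has at least two children. Write $par(j)$, $chi(j)$ and $sib(j)$ for the parent, children and siblings of node $j$. The label $Y$ is a leaf. Stopping at an inner node can be encoded by giving that node an extra leaf. A leaf is *below* $j$ if it is $j$ or a descendant of $j$.

The input $X$ lies in the unit ball of a separable infinite-dimensional Hilbert space. Our upper bounds therefore apply to every kernel bounded by one. Our lower bounds concern the worst case over the ball.

Each non-root node carries a function $f_j(x)=\langle w_j,x\rangle+b_j$. The top-down rule $d^H(\boldsymbol f(x))$ starts at the root and repeatedly moves to the child with the largest value. Following Wang, Shen and Pan (2011), put
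$$u_{min}(\boldsymbol f(x),y)=\min\{f_j(x)-f_t(x):\ y\text{ is below }j,\ t\in sib(j)\}.$$
The geometric margin of $\boldsymbol f$ is the smallest width $2/\|w_j-w_t\|$ of a slab $\{|f_j-f_t|\le1\}$, taken over all pairs of siblings. Let $\mathcal F_\gamma$ consist of all $\boldsymbol f$ with geometric margin at least $\gamma$. A labeled set is *$\gamma$-separable* if some $\boldsymbol f\in\mathcal F_\gamma$ has $u_{min}\ge1$ on it. Such a set can contain two different labels only if $\gamma\le2$. Throughout,
$$0<\gamma\le2,\qquad B=1/\gamma^2 .$$

For $h\in[0,1]$, a distribution belongs to $\mathcal P(\gamma,h)$ if there is an $\boldsymbol f\in\mathcal F_\gamma$ such that $\bar d=d^H(\boldsymbol f)$ satisfies, for almost every $x$,
$$u_{min}(\boldsymbol f(x),\bar d(x))\ge1,\qquad P(Y=\bar d(x)\mid x)\ge h+\max_{y\ne\bar d(x)}P(Y=y\mid x).$$
Thus $\bar d$ is a Bayes rule, and $h=1$ is the separable case. With $GE(d)=P(Y\neq d(X))$, the minimax regret is
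$$R_n(\mathcal H,\gamma,h)=\inf_{\hat d}\ \sup_{P\in\mathcal P(\gamma,h)}\big(E\,GE(\hat d)-GE(\bar d)\big).$$
The infimum is over all classifiers, top-down or not, computed from $n$ independent observations.

## 3. Capacity of a Hierarchy and Proposed Method

### 3.1 The Largest Margin with Respect to $\mathcal H$

For real numbers $a_1,\dots,a_D$, define
$$G(a_1,\dots,a_D)=\max_\lambda\Big\{\sum_j\lambda_ja_j+\sum_{j<t}\lambda_j\lambda_t\Big\},\tag{1}$$
where $\lambda$ ranges over probability vectors. In particular, $G(a)=a$ and
$$G(a,a')=\max(a,a')+\tfrac14(1-|a-a'|)_+^2 .$$

For a nonempty $A\subset\mathcal L$, let $\mathcal H_A$ be the tree spanned by $A$, with one-child nodes contracted. An *allocation* on $A$ assigns a number $\rho_l\ge0$ to each $l\in A$. It is extended upward through $\mathcal H_A$ by
$$\rho_v=G(\rho_j:j\in chi(v)).\tag{2}$$
Let $\rho(A)$ be the value at the root when all $\rho_l=0$.

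**Theorem 1** *There is a $\gamma$-separable set whose set of labels is $A$ if and only if $\rho(A)\le B$. In particular, the largest geometric margin at which all $k$ classes can occur is $\rho(\mathcal L)^{-1/2}$.*

Unrolling (2) gives
$$\rho(\mathcal L)=\max_\mu\sum_{\text{siblings }\{j,t\}}\frac{\mu_j\mu_t}{\mu_{par(j)}},$$
where $\mu$ is a distribution on the leaves, $\mu_j$ is its mass below $j$, and $0/0=0$. The sum runs over the pairs counted by $c(\mathcal H)$, but its weights depend on the shape of the tree.

### 3.2 Capacity

Call an allocation *feasible* if its value at the root is at most $B$. The *capacity* of $\mathcal H$ is
$$V=V(\mathcal H,B)=\max\Big\{\sum_{l\in A}(1+\rho_l):\ \emptyset\ne A\subset\mathcal L,\ (\rho_l)_{l\in A}\text{ feasible}\Big\}.\tag{3}$$
Here $\rho_l$ represents the squared radius of class $l$ in units of $\gamma^2$. The next two lemmas show that $V$ controls the problem from both sides.

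**Lemma 1** *Consider a finite $\gamma$-separable set with label set $A$. For a non-leaf node $v$ of $\mathcal H_A$, let $D_v$ be its number of children. Let $\gamma^2r_v$ be the squared radius of the smallest ball containing the inputs with labels below $v$. Then $|A|\le V$ and*
$$\sum_v(D_v-1)r_v\le2V .$$

**Lemma 2** *There are $M\ge\max(2,V/192)$ points in the unit ball, and two different labels for each point, such that all $2^M$ resulting labelings are $\gamma$-separable.*

### 3.3 Minimization

The hard-margin form of the hierarchical support vector machine (HSVM) minimizes $\frac12\sum_j\|w_j\|^2$ subject to $u_{min}\ge1$ on the sample. We discard nodes with no observation below them, so these are never predicted. Each constraint involves one group of siblings. The problem therefore splits into one quadratic program for each node $v$ with at least two observed children. The intercepts need not be unique, and any measurable choice of minimizer is allowed.

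For nodes with many children we also control the intercepts. Let $x_v$ be the first input in the sample whose label is below $v$, and let $R_v$ be its largest distance to another such input. The *anchored HSVM* has the same constraints as HSVM, but at node $v$ it minimizes
$$\frac12\sum_{j\in chi(v)}\Big(\|w_j\|^2+\frac{f_j(x_v)^2}{R_v^2}\Big).\tag{4}$$
Neither method uses $\gamma$.

For noisy data, apply the anchored HSVM to every nonempty $\gamma$-separable subsample of size at most $258V$, keeping the original order of the observations. Let $\tilde d$ be a resulting classifier with the fewest errors on the full sample.

## 4. Statistical Learning Theory

### 4.1 Theory

Below, $c_1,c_2,c_3$ are positive universal constants and $n\ge2$.

**Theorem 2** *For every tree $\mathcal H$ and every $\gamma\in(0,2]$,*
$$c_1\min\Big(1,\frac Vn\Big)\le R_n(\mathcal H,\gamma,1)\le\min\Big(1,\frac{288\,V}{n+1}\Big).$$
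*The anchored HSVM satisfies the upper bound. If every node has at most $D$ children, then HSVM itself has expected error at most $(64+8D)V/(n+1)$ on $\mathcal P(\gamma,1)$.*

Thus the anchored HSVM is rate optimal at all margins simultaneously, and so is HSVM on trees of bounded degree. The same capacity governs the noisy case.

**Theorem 3** *For every distribution of $(X,Y)$ with $X$ in the unit ball,*
$$E\,GE(\tilde d)\le\inf_{\boldsymbol f\in\mathcal F_\gamma}P\big(u_{min}(\boldsymbol f(X),Y)<1\big)+c_2\sqrt{\frac{V\log n}{n}} .\tag{5}$$
*For every $h\in[0,1]$, with $1/0=\infty$,*
$$c_3\min\Big(1,\frac V{nh},\sqrt{\frac Vn}\Big)\le R_n(\mathcal H,\gamma,h)\le c_2\min\Big(1,\frac{V\log n}{nh},\sqrt{\frac{V\log n}n}\Big),$$
*and $\tilde d$ satisfies the upper bound.*

### 4.2 Fixed Margins and the Best Hierarchy

At a fixed margin, the optimization in (3) can be replaced by an integer recursion. Put $N_m(v)=0$ for $m<0$. For $m\ge0$, put $N_m(v)=1$ at a leaf, and otherwise
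$$N_m(v)=\max\Big\{\sum_{j\in chi(v)}N_{m-1}(j),\ \ \max_{j\in chi(v)}\Big[N_m(j)+\sum_{t\in sib(j)}N_{m-2}(t)\Big]\Big\}.\tag{6}$$
In words, either every child pays one unit, or one child pays nothing and the others pay two. Write $N_m(\mathcal H)$ for the value at the root.

**Theorem 4** *Let $m=\lfloor2B\rfloor$. There is a constant $C(B)$, depending only on $B$, such that for every tree*
$$N_m(\mathcal H)\le V(\mathcal H,B)\le C(B)\,N_m(\mathcal H).$$

The dependence of the rate on the tree therefore changes only when $2/\gamma^2$ crosses an integer.

**Corollary 1** *Let $r=\lfloor1/\gamma^2\rfloor$. Every tree with $k$ leaves satisfies*
$$R_n(\mathcal H,\gamma,1)\ge c_1\min\Big(1,\frac{(\log k)^r}{r!\,n}\Big).$$
*Complete binary trees attain this bound up to a factor depending only on $\gamma$.*

For fixed $\gamma\le1$, uniformly consistent learning of separable data on complete binary trees is thus possible exactly when $\log k=o(n^{1/r})$. No hierarchy allows $k$ to grow faster.

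### 4.3 Theoretical Examples

We write $\asymp_B$ for equality up to factors depending only on $B$. Let $\operatorname{Ent}(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$.

**Lemma 3**

*(a) For flat trees and caterpillars, $kB\le V\le2kB$ whenever $B\ge1$.*

*(b) For every tree, $kB/2\le V\le2kB$ whenever $B\ge2\log_2k$.*

*(c) Consider the complete $D$-ary tree of depth $p$, and let $m=\lfloor2B\rfloor$. If $p<m$, then $V\asymp_Bk$. If $p\ge m$, then*
$$V\asymp_B D^{\lceil m/2\rceil}(D+p)^{\lfloor m/2\rfloor}.$$

*(d) Consider the complete binary tree of depth $p$. If $B\ge p/4$, then $V=k(1+B-p/4)$. If $B=p\lambda(1-\lambda)$ with $0<\lambda\le1/2$, then*
$$\sum_{i\le\lambda p}\binom pi\le V\le e^{p\operatorname{Ent}(\lambda)} .$$

Parts (a) and (c) give Table 1. Part (b) shows that the shape of the tree stops mattering once $\gamma\le(2\log_2k)^{-1/2}$.

The complete binary tree, which is the hierarchy in the theoretical example of Wang, Shen and Pan (2011), has three regimes. At a fixed margin, $V$ is polylogarithmic in $k$. At $\gamma^{-2}=\lambda(1-\lambda)\log_2k$ with fixed $\lambda<1/2$, it is $k^{\operatorname{Ent}(\lambda)/\log2+o(1)}$. From $\gamma^{-2}=\frac14\log_2k$ onward, all classes can occur and $V$ grows linearly in $\gamma^{-2}$. At that threshold $V=k$, while the flat tree has capacity of order $k\log k$.

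## 5. Discussion

Under a prescribed geometric margin, the statistical effect of a hierarchy is described by the single number $V$. At a fixed margin $\gamma\le1$, the dependence on $k$ can fall from linear to $(\log k)^{\lfloor1/\gamma^2\rfloor}$, and no further.

The gain has a price. Since $|A|\le V$ in Lemma 1, a capacity below $k$ means that a Bayes rule with that margin cannot output every class. All classes may still occur as noisy labels, and (5) allows the margin to fail on part of the population. Theorem 1 gives the exact margin at which every class can be predicted.

Our minimax results concern Bayes rules with a positive margin in unrestricted dimension. They do not give the rate in the two-dimensional example of Wang, Shen and Pan, which has no such margin. Under noise, a gap of at most a factor $\log n$ remains, and $\tilde d$ requires knowledge of $\gamma$ and an exhaustive search.

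## Appendix A.

**Scaling.** In the proofs we replace $x$ by $x/\gamma$ and $\boldsymbol f$ by $\boldsymbol f/2$. Inputs then satisfy $\|x\|^2\le B$, and *separable* means
$$u_{min}\ge\tfrac12,\qquad\|w_j-w_t\|\le1\ \text{ for all siblings } j,t.$$
The classifiers of Section 3.3 are unchanged when their constraints are written with $1/2$ in place of $1$.

For labels in $A$, separability with respect to $\mathcal H$ and to $\mathcal H_A$ are equivalent. One direction is restriction. For the other, give the function $0$ to the retained child of each contracted node. Then give each deleted child the function of a retained sibling minus $1$, and use $0$ at the remaining nodes.

**Properties of $G$.** The objective in (1) equals $\sum_j\lambda_ja_j+(1-\|\lambda\|^2)/2$, which is concave in $\lambda$. Its maximizer is characterized by the existence of $\tau$ with $a_j\le\tau+\lambda_j$ for all $j$, with equality when $\lambda_j>0$. Then $G=\tau+(1+\|\lambda\|^2)/2$. We use four properties.

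- **(G1)** $G$ is continuous and nondecreasing, commutes with adding a constant to all arguments, and satisfies $\max_ja_j\le G\le\max_ja_j+\frac12$. This is immediate from (1).
- **(G2)** For the maximizer $\lambda$ and the $j$th coordinate vector $e_j$, we have $G-a_j\ge\frac12\|e_j-\lambda\|^2$. This follows from $a_j\le\tau+\lambda_j$.
- **(G3)** Raising every argument smaller than $G-1$ to $G-1$ leaves $G$ unchanged. Indeed $\tau\ge G-1$, so those arguments have $\lambda_j=0$ and the optimality conditions persist.
- **(G4)** If $a_1\le s$ and all other arguments are at most $s-1$, then $G\le s$. Indeed the objective is at most $s-(1-\lambda_1)+(1-\lambda_1^2)/2\le s$.

**Two known facts.** First, the squared radius of the smallest ball containing a finite subset of a Hilbert space equals the largest variance $E\|X-EX\|^2$ of a distribution on that subset. This is the minimax theorem applied to $E\|X-z\|^2$.

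Second, we use Theorem 4 of Massart and Nédélec (2006) for the class of all subsets of $M$ points. Let $2\le M\le n$ and $h\in[0,1]$. Consider all distributions on these points with binary labels satisfying $|2P(Y=1\mid x)-1|\ge h$. Their minimax expected regret is at least
$$\kappa\min\big(M/(nh),\sqrt{M/n}\big),\tag{7}$$
where $\kappa>0$ is universal.

## Appendix B.

**Proof of Theorem 1:** Take a finite separable set with label set $A$. For each node $v$ of $\mathcal H_A$, let $r_v$ be the squared radius of the inputs with labels below $v$. For each child $j$ of $v$, choose a distribution on its inputs with variance $r_j$, and denote its mean by $\bar x_j$.

For siblings $j,t$, separability gives $\langle w_j-w_t,\bar x_j-\bar x_t\rangle\ge1$, so $\|\bar x_j-\bar x_t\|\ge1$. The mixture of these distributions with weights $\lambda$ has variance
$$\sum_j\lambda_jr_j+\sum_{j<t}\lambda_j\lambda_t\|\bar x_j-\bar x_t\|^2 .$$
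Consequently
$$r_v\ge G(r_j:j\in chi(v)),\qquad r_{\rm root}\le B .\tag{8}$$
Monotonicity of $G$ now gives $\rho(A)\le B$.

For the converse we treat an arbitrary feasible allocation, as this is needed later. Take orthonormal vectors $e_j$ indexed by the non-root nodes of $\mathcal H_A$. At each non-leaf node $v$, let $\lambda$ be the maximizer in (2). For $j\in chi(v)$, set
$$z_j=\frac1{\sqrt2}\Big(e_j-\sum_{t\in chi(v)}\lambda_te_t\Big),\qquad f_j(x)=\frac{\langle e_j,x\rangle}{\sqrt2}+\frac{\lambda_j}2 .\tag{9}$$
For $l\in A$, let $x_l$ be the sum of the $z_j$ along the path to $l$. The summands are orthogonal, and $\|z_j\|^2\le\rho_{par(j)}-\rho_j$ by (G2). Hence
$$\|x_l\|^2\le B-\rho_l .\tag{10}$$
Suppose $l$ is below $par(j)$. Then $f_j(x_l)=1/2$ if $l$ is below $j$, and $f_j(x_l)=0$ otherwise. The weight vectors of siblings are at distance one. Therefore $\{(x_l,l):l\in A\}$ is separable. ∎

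**Proof of Lemma 1:** Call an allocation *regular* if $\rho_j\ge\rho_{par(j)}-1$ on every edge. Any nonnegative numbers $r_v$ satisfying (8) are dominated by a regular feasible allocation. To construct it, put $\rho_{\rm root}=r_{\rm root}$ and work downward. Given $\rho_v\ge r_v$, add the nonnegative number $\rho_v-G(r_j:j\in chi(v))$ to the value of every child. Then raise all values smaller than $\rho_v-1$ to $\rho_v-1$. By (G1) and (G3), equation (2) holds at $v$.

Next consider any tree with $N$ leaves and no one-child nodes. Suppose it carries nonnegative numbers with $\rho_j\ge\rho_{par(j)}-s$, where $s\ge0$. Summing this inequality over its fewer than $2N$ edges gives
$$\sum_{v\text{ non-leaf}}(D_v-1)\rho_v\le\sum_{l\text{ leaf}}\rho_l+2sN .\tag{11}$$
Apply (11) with $s=1$ to the dominating allocation. This yields
$$\sum_v(D_v-1)r_v\le\sum_{l\in A}(\rho_l+2)\le2V.$$
Feasibility of the allocation also gives $|A|\le V$. ∎

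**Proof of Lemma 2:** At a node with two children, only the difference $g$ of their functions matters. Separability requires $|g|\ge1/2$ with the correct sign, and a gradient of norm at most one.

With any two labels, the points $\pm e/2$, where $\|e\|=1$, can be labeled in all four ways. Also, if $s\ge1$, the $\lfloor s\rfloor$ orthogonal points $\sqrt s\,e_i$ can be labeled in all ways, using
$$g_I(x)=s^{-1/2}\sum_{i\in I}\langle e_i,x\rangle-\tfrac12 .\tag{12}$$
Hence $M=\max(2,\lfloor B\rfloor)\ge(1+B)/2$ is always achievable. This settles the case where the maximum in (3) is attained with $|A|=1$. In the remaining case it suffices to construct at least $V/192$ points.

Take a maximizing allocation with $|A|\ge2$. By the preceding proof we may assume it is regular. We work in $T=\mathcal H_A$ and call $1+\rho_v$ the *weight* of node $v$.

*Step 1: matching the leaves.* A *link* is a node with exactly two children, exactly one of which is a leaf. Two leaves are *neighbors* if they are siblings, or if their parents are adjacent links. Let $A'$ be the set of leaves having a neighbor, and let $W$ be its total weight. We show that $V\le16W$.

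A leaf outside $A'$ has no leaf sibling, so it is of one of two types:

1. It has at least two siblings, all of them non-leaves.
2. Its parent is a link adjacent to no other link.

Delete all these leaves and contract the links arising in type 2. The resulting tree $T'$ has leaf set $A'$ and no one-child nodes. Each of its edges comes from at most two edges of $T$. By (11) with $s=2$, its non-leaf nodes have total weight at most $\sum_{l\in A'}\rho_l+5|A'|\le5W$.

Charge a leaf of type 1 to its parent, whose weight is at least as large. Charge a leaf $l$ of type 2 to its sibling $t$, for which regularity gives $1+\rho_l\le2+\rho_t\le2(1+\rho_t)$. All charges go to non-leaf nodes of $T'$, and each such node receives at most one charge of each type. The deleted weight is thus at most $15W$, proving $V\le16W$.

The neighbor graph on $A'$ is a disjoint union of cliques and paths, each with at least two vertices. Take a spanning path in each component. Either its odd edges or its even edges cover at least half of its weight. We obtain disjoint pairs of neighbors $(l,l')$, ordered so that $\rho_l\ge\rho_{l'}$, whose first members have total weight at least $W/4\ge V/64$.

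*Step 2: the points.* Start from construction (9), and consider a matched pair $(l,l')$. If $\rho_l<1$, take the single point $x_l$. If $\rho_l\ge1$, take the points
$$x_l+\sqrt{\rho_l}\,e_{l,i},\qquad i=1,\dots,\lfloor\rho_l\rfloor,$$
where all the $e_{l,i}$ are new orthonormal vectors. The permitted labels of these points are $l$ and $l'$. No other points are used, so in particular there is none at $x_{l'}$.

By (10), all squared norms are at most $B$. Since $\max(1,\lfloor\rho_l\rfloor)\ge(1+\rho_l)/3$, there are at least $V/192$ points.

*Step 3: realizing a labeling.* The functions (9) ignore the new coordinates. Given a labeling, we change them only at the parents of matched leaves.

Suppose first that $l$ and $l'$ are siblings. If $\rho_l<1$, keep or exchange $f_l$ and $f_{l'}$ according to the label of $x_l$. If $\rho_l\ge1$, set
$$f_l(x)=\frac1{2\sqrt{\rho_l}}\sum_{i\text{ labeled }l}\langle e_{l,i},x\rangle ,$$
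and define $f_{l'}$ by the corresponding sum over the points labeled $l'$. On points with labels below the parent, the function of each child is then $1/2$ if the label is below that child and $0$ otherwise. The weight vectors of the siblings remain orthogonal, with squared norms at most $1/2$. Their distances are therefore at most one.

Suppose next that the parents are adjacent links. At each link we specify the function of the leaf minus that of its sibling. If $\rho_l\ge1$, use (12) with $s=\rho_l$, the vectors $e_{l,i}$, and the set $I$ of points labeled by that leaf.

If $\rho_l<1$, let $g$ be the original difference at the parent of $l$. It equals $1/2$ at $x_l$. Because there is no point at $x_{l'}$, it equals $-1/2$ at all other points with labels below the upper link. Use $g$ at the link whose leaf labels $x_l$, and the constant $-1/2$ at the other link.

Different pairs modify different functions, so the changes are compatible. The labeling is separable. ∎

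**Proof of the lower bounds in Theorems 2 and 3:** Use $\min(M,n)$ of the points from Lemma 2, and code the two labels at each point as $0$ and $1$. Every binary distribution considered in (7) then belongs to $\mathcal P(\gamma,h)$. Predicting a label outside the permitted pair is never better than predicting one inside it. Hence (7) applies with $\min(M,n)$ points, and $M\ge V/192$ gives both bounds. ∎

**Proof of the upper bounds in Theorem 2:** We adapt the classical leave-one-out argument for support vector machines (Vapnik, 1998; Vapnik and Chapelle, 2000), using the local radii of Lemma 1.

Take a separable sample of size $n+1$, with label set $A$. Suppose observation $i$ is misclassified when it is left out. The first wrong turn leads to a child containing another observation, so it occurs at a non-leaf node $v$ of $\mathcal H_A$. We count such observations for a fixed $v$. Write $r=r_v$, and note that $r\ge1/4$ by (8).

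*Anchored HSVM.* Put $\tilde x=(x-x_v,R_v)$ and $\theta_j=(w_j,f_j(x_v)/R_v)$, so that $f_j(x)=\langle\theta_j,\tilde x\rangle$. Problem (4) minimizes $\|\theta\|^2/2$ under constraints of the form $\langle a,\theta\rangle\ge1/2$. Since $R_v^2\le4r$, each constraint vector satisfies
$$\|a\|^2=2\|\tilde x_i\|^2\le4R_v^2\le16r .\tag{13}$$

To bound the solution, take separating functions and subtract from each the function of the child containing $x_v$. Every other observed child $j$ then has $\|w_j\|\le1$ and $f_j(x_v)<0$. Moreover, $f_j$ is positive at some input within distance $R_v$ of $x_v$, so $|f_j(x_v)|\le R_v$. The minimizer therefore satisfies
$$\|\theta\|^2\le2(D_v-1).\tag{14}$$

Let $\alpha_i$ be the sum of the Lagrange multipliers of the constraints of observation $i$. The Karush–Kuhn–Tucker conditions give $\sum_i\alpha_i=2\|\theta\|^2\le4(D_v-1)$.

Set aside the anchor $x_v$, one observation at distance $R_v$ from it, and every observation that is alone in its child. These number at most $D_v+2\le16r(D_v-1)$. Leaving out any other observation $i$ only deletes its constraints. Let $\theta'$ be the new solution, and let $\xi$ be the largest value of $1/2-\langle a,\theta'\rangle$ over the deleted constraints. A wrong turn implies $\xi\ge1/2$.

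Stationarity and complementary slackness give $\langle\theta,\theta-\theta'\rangle\le\alpha_i\xi$. Since $\theta$ is feasible for the smaller problem, $\langle\theta',\theta-\theta'\rangle\ge0$. Together with (13), these yield
$$\|\theta-\theta'\|^2\le\alpha_i\xi,\qquad\xi\le4\sqrt r\,\|\theta-\theta'\| .\tag{15}$$
Thus $\xi\le16r\alpha_i$, and a wrong turn forces $\alpha_i\ge1/(32r)$. This can hold for at most $128r(D_v-1)$ observations.

Including the observations set aside and summing over $v$, Lemma 1 bounds the number of leave-one-out errors by $288V$. The expected error from $n$ observations equals the expected number of these errors divided by $n+1$.

*HSVM.* Now let $\theta=(w_j)_j$. Centering the separating weights gives a feasible solution with squared norm $D_v^{-1}\sum_{j<t}\|w_j-w_t\|^2\le(D_v-1)/2$. Stationarity in the intercepts makes their contributions cancel in the multiplier identities. Hence $\sum_i\alpha_i=2\|\theta\|^2\le D_v-1$, and the first inequality of (15) still holds.

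For each ordered pair $(j,t)$ of observed children, set aside one observation below $j$ that minimizes $\langle w_j-w_t,x\rangle$ at the solution. Let $i$ be an observation below $j$ that is not set aside, and let $i'$ be the one set aside for $(j,t)$. Any solution $\boldsymbol f'$ computed without $i$ satisfies
$$(f'_j-f'_t)(x_i)\ge\tfrac12+\langle w'_j-w'_t,x_i-x_{i'}\rangle\ge\tfrac12-2\sqrt{2r}\,\|\theta-\theta'\| .$$
This gives the second inequality of (15). The count at $v$ is therefore at most
$$32r(D_v-1)+D_v(D_v-1)\le(32+4D)\,r(D_v-1),$$
and Lemma 1 completes the proof. ∎

**Proof of the upper bounds in Theorem 3:** We use sample compression (Littlestone and Warmuth, 1986; David, Moran and Yehudayoff, 2016). Put $s=\lfloor258V\rfloor$. We first show that every nonempty separable sample has a subsample of size at most $s$ from which the anchored HSVM classifies the whole sample correctly.

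Start with the first observation of each label and, for each non-leaf node of $\mathcal H_A$, one observation farthest from its anchor. These at most $2|A|\le2V$ observations fix all anchors, all radii $R_v$ and all observed children. Now repeatedly add a misclassified observation and refit.

At the node $v$ of its first wrong turn, some constraint value rises by at least $1/2$. By (13), $\|\theta_{\rm new}-\theta_{\rm old}\|^2\ge1/(64r_v)$. Optimality of $\theta_{\rm old}$ then gives
$$\|\theta_{\rm new}\|^2\ge\|\theta_{\rm old}\|^2+\frac1{64r_v}.$$
The norms at other nodes do not decrease. By (14) and Lemma 1, the process stops after at most $\sum_v128r_v(D_v-1)\le256V$ additions. This proves the compression claim.

We may assume $n\ge2s$, since otherwise the bounds are trivial. Fix $\boldsymbol f\in\mathcal F_\gamma$. For a candidate classifier $d_I$ computed from the index set $I$, define
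$$W_I(x,y)=\mathbf 1\{d_I(x)\ne y\}-\mathbf 1\{u_{min}(\boldsymbol f(x),y)<1\}.$$
Let $\Delta_I$ and $\sigma_I^2$ be its mean and variance at a new observation. The observations with $u_{min}\ge1$ form a separable sample. By the compression claim, the selected index set $\hat I$ satisfies $\sum_{i=1}^nW_{\hat I}(X_i,Y_i)\le0$. Hence the sum over $i\notin\hat I$ is at most $s$.

Fix $I$ and condition on its observations. The remaining $n'\ge n/2$ terms are independent. If $\Delta_I\ge\varepsilon\ge4s/n$, then $s\le n'\Delta_I/2$. By Bernstein's inequality, their sum is at most $s$ with probability at most
$$\exp\Big(-\frac{n'\Delta_I^2}{8\sigma_I^2+8\Delta_I/3}\Big).$$
There are at most $n^s$ index sets. Since $\sigma_I^2\le1$, we obtain
$$P(\Delta_{\hat I}\ge\varepsilon)\le n^se^{-n\varepsilon^2/22}.$$
Integrating in $\varepsilon$ and taking the infimum over $\boldsymbol f$ proves (5).

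For a distribution in $\mathcal P(\gamma,h)$, take $\boldsymbol f$ from the definition of that class. Almost surely, $u_{min}<1$ exactly when $Y\neq\bar d(X)$. Thus $\Delta_I$ is the regret of $d_I$, and (5) gives the square-root bound. If $h>0$, then also $\sigma_I^2\le P(d_I(X)\ne\bar d(X))\le\Delta_I/h$. The tail bound becomes $n^se^{-nh\varepsilon/22}$, and integration gives the remaining bound. ∎

**Proof of Theorem 4:** By induction on the tree, for each $m\ge0$ there is a set $A$ of $N_m(v)$ leaves below $v$ with $\rho(A)\le m/2$. The first option in (6) is covered by (G1), and the second by (G4). This proves the lower bound.

Every feasible allocation has $\rho_l\le B$ and $\rho(A)\le B$. For the upper bound it therefore suffices to find, for every $B\ge0$, a constant $C_B$ such that
$$A\text{ below }v,\quad\rho(A)\le B\quad\Longrightarrow\quad|A|\le C_BN_{\lfloor2B\rfloor}(v).\tag{16}$$
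For $B<0$ there is no such nonempty set, and we put $C_B=0$. We use induction on $\lfloor4B\rfloor$. Note from (6) that $N_m(v)$ does not decrease when $m$ increases or when $v$ is replaced by an ancestor.

Let $m=\lfloor2B\rfloor$, and choose $\varepsilon\in(0,1/4]$ with $2B+4\varepsilon<m+1$. Compute (2), with zero leaf values, on the union of the paths from $v$ to $A$. Follow a path from $v$ to a leaf, always choosing a child $j$ with the largest maximizing weight $\lambda_j$. Call a node on this path *cheap* if $\lambda_j\ge1-\varepsilon$, and *costly* otherwise.

By (G2), the value of $\rho$ drops by at least $\varepsilon^2/2$ at a costly node. There are thus at most $2B/\varepsilon^2$ costly nodes. Again by (G2), each child $t$ off the path satisfies
$$\rho_t\le B-\tfrac12\big[(1-\lambda_t)^2+\lambda_j^2\big].$$
These children fall into three groups.

1. At a cheap node, $\rho_t\le B_1:=B-1+2\varepsilon$, and $\lfloor2B_1\rfloor=m-2$. Applying the second option of (6) along the path shows that $N_{m-2}(t)$ sums to at most $N_m(v)$ over all these children.
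2. At a costly node, a child with $\lambda_t\le\varepsilon$ has $\rho_t\le B_2:=B-\frac12+\varepsilon$, and $\lfloor2B_2\rfloor=m-1$. By the first option of (6), $N_{m-1}(t)$ sums to at most $N_m(v)$ at each such node.
3. At a costly node, at most $1/\varepsilon$ children have $\lambda_t>\varepsilon$. Since $\lambda_j\ge\lambda_t$, each has $\rho_t\le B_3:=B-\frac14$.

All of $B_1,B_2,B_3$ are at most $B-1/4$, so the induction hypothesis applies to them. Adding the leaf at the end of the path proves (16) with
$$C_B=1+C_{B_1}+\frac{2B}{\varepsilon^2}\Big(C_{B_2}+\frac{C_{B_3}}\varepsilon\Big).$$
The theorem follows with $C(B)=(1+B)C_B$. ∎

**Proof of Lemma 3:** Always $V\le k(1+B)$. If $B\ge\rho(\mathcal L)$, the constant allocation $\rho_l=B-\rho(\mathcal L)$ is feasible by (G1), so
$$V\ge k\big(1+B-\rho(\mathcal L)\big).\tag{17}$$

*Parts (a) and (b).* A flat tree has $\rho(\mathcal L)\le1/2$ by (G1), and a caterpillar has $\rho(\mathcal L)\le1$ by (G4). In any tree, every child except a largest one has at most half the leaves of its parent. Induction with (G4) therefore gives $\rho(\mathcal L)\le\log_2k$. Both parts follow from (17).

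*Part (c).* Write $N_m(p)$ for the value of (6) on the tree of depth $p$. The case $m=0$ is immediate, so let $m\ge1$. The first option gives $N_m(p)\ge D^{\min(m,p)}$, which settles the case $p<m$.

Put $F_m=D^{\lceil m/2\rceil}(D+p)^{\lfloor m/2\rfloor}$. Unrolling (6) and using monotonicity in the depth gives
$$N_m(p)\le DN_{m-1}(p)+pDN_{m-2}(p).$$
Since $DF_{m-1}\le F_m$ and $pDF_{m-2}\le F_m$, induction yields $N_m(p)\le2^mF_m$.

For the reverse bound with $p\ge m$, put $L=\lfloor p/m\rfloor$ and $r=\lfloor m/2\rfloor$. Using the second option $L$ times gives $N_i(q+L)\ge(D-1)L\,N_{i-2}(q)$. Apply this $r$ times, and use the first option once if $m$ is odd. At most $p$ levels are needed, so
$$N_m(p)\ge\max\big\{D^m,\ D^{m-2r}((D-1)L)^r\big\}.$$
The right side is at least $F_m$ times a positive constant depending only on $m$. Theorem 4 now gives (c).

*Part (d).* Define $\Phi$ on $[0,1/4]$ by $\Phi(\lambda(1-\lambda))=\operatorname{Ent}(\lambda)$. Expanding the entropy at $1/2$ gives
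$$\Phi(t)=\log2-\sum_{i\ge1}\frac{(1-4t)^i}{2i(2i-1)} .$$
Extend $\Phi$ linearly with slope $2$ beyond $1/4$. It is then concave on $[0,\infty)$, with slope at least $2$.

Take a feasible allocation on $A$ with average leaf value $\bar\rho$, and choose a leaf uniformly from $A$. For each non-leaf node $v$ of $\mathcal H$, let $\mu_v$ be the probability that the path visits $v$, and let $\lambda_v$ be the conditional probability of turning left. Then $\sum_v\mu_v=p$. Equation (2) and the chain rule for entropy give
$$\bar\rho+\sum_v\mu_v\lambda_v(1-\lambda_v)\le B,\qquad\log|A|=\sum_v\mu_v\Phi\big(\lambda_v(1-\lambda_v)\big).$$
By Jensen's inequality,
$$\log|A|\le p\,\Phi\big((B-\bar\rho)/p\big)\le p\,\Phi(B/p)-2\bar\rho .$$
Hence $|A|(1+\bar\rho)\le e^{p\Phi(B/p)}$, which is the upper bound for $B\le p/4$.

If $B=p/4+s$ with $s\ge0$, the same inequality gives $|A|\le k\min(1,e^{2(s-\bar\rho)})$. Therefore $|A|(1+\bar\rho)\le k(1+s)$. Since $\rho(\mathcal L)=p/4$, (17) shows that this value is attained.

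Finally, let $B=p\lambda(1-\lambda)$, and identify the leaves with strings $\sigma\in\{0,1\}^p$. To each string with at most $\lambda p$ ones, assign the point with coordinates $\sigma_i-\lambda$. Its squared norm is $(1-2\lambda)\sum_i\sigma_i+p\lambda^2\le B$. At the $i$th split, the $i$th coordinate plus $\lambda-1/2$ separates these points. By Lemma 1, their number is at most $V$. ∎

**Proof of Corollary 1:** Put $\varphi_r(x)=\sum_{i=0}^r(\log x)^i/i!$. We show by induction on the tree that $N_{2r}(\mathcal H)\ge\varphi_r(k)$ for all $r\ge0$. This is clear for a single leaf and for $r=0$.

For $r\ge1$, the derivative $\varphi_r'(x)=\varphi_{r-1}(x)/x$ is nonincreasing on $[1,\infty)$. If the children of the root have $k_1\ge k_2\ge\cdots$ leaves, then
$$\varphi_r(k)-\varphi_r(k_1)\le\sum_{t\ge2}k_t\frac{\varphi_{r-1}(k_1)}{k_1}\le\sum_{t\ge2}\varphi_{r-1}(k_t).$$
The second option of (6) completes the induction.

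For $r=\lfloor B\rfloor$, Theorem 4 now gives $V\ge(\log k)^r/r!$, and Theorem 2 gives the lower bound. Lemma 3(c) with $D=2$ shows that complete binary trees have $V\asymp_B(\log k)^r$. ∎
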